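# The Size–Depth Trade-Off of Decision Trees for Random Classes Observed in Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how large a decision tree must be in order to recognize $K$ equally likely classes quickly from noisy features. Each class has a prototype of $N=K^{o(1)}$ i.i.d. symbols, observed through a discrete memoryless channel at a rate below the mutual information. The tree may depend on the prototypes in any way. Its tests are arbitrary, except that each is specified by $K^{o(1)}$ bits of its own and $o(K)$ bits shared by the whole tree. For every average depth $K^{\gamma+o(1)}$, $0\le\gamma<1$, we prove that the optimal exponent of the number of leaves is given by the information bottleneck function. Linear tests attain this exponent, and below it the misclassification probability tends to one. If each node reads a single feature, the exponent is the reciprocal of Quinlan's gain ratio. We also find the exact exponent for search trees, which follow every branch whose test is passed, when the bound on work must also hold for samples of unlisted classes. In the binary symmetric case with $N\gg\log K$, this extends the nearest neighbor lower bound of Andoni, Laarhoven, Razenshteyn, and Waingarten from data-independent structures to these data-dependent trees.**

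## I. Introduction

THE attraction of a tree classifier is that it avoids comparing a sample with every class. With $K$ classes and noiseless features, one hopes for about $\log K$ tests per decision and about $K$ leaves. Noise affects both numbers. It lengthens the paths, and it sends samples of one class down many different paths, each of which needs its own leaf. The number of leaves governs the memory of the classifier. For a tree grown from a table of samples, it also governs the size of the table.

Goodman and Smyth [1] studied tree design by viewing a class as a codeword and feature measurement as a noisy channel. They related average depth to channel capacity, interpreted the design problem in rate-distortion terms, and compared trees experimentally with the nearest neighbor rule. Their analysis does not address size. We ask how many leaves a tree needs to replace the nearest neighbor rule at a given speed, and how much can be saved by using more elaborate tests.

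Several lines of work bear on this question. Quinlan [2] proposed, as a heuristic, dividing the information gain of a test by the entropy of its outcome. Agarwal *et al.* [3] recently showed that the entropy of the leaf characterizes the amortized size of trees which read one bit at a time. Willems [4] and Farhadzadeh and Willems [5] found search and memory trade-offs for two-stage identification systems whose first stage does not see the enrolled data. Dubiner [6], Andoni *et al.* [7], and Ahle and Knudsen [8] obtained sharp exponents for nearest neighbor search with buckets chosen independently of the data.

A tree designer, however, chooses every test after seeing the data, and less is known about such structures. Andoni and Razenshteyn [9] allow a hash function to depend on the data if its entire description has $K^{1-\Omega(1)}$ bits. This excludes a general tree with $K$ or more nodes. Asymmetric communication complexity applies to data-dependent decision trees [10], [11], but it loses a constant factor in the exponent. Cell sampling [12] applies to all data structures, but it is known to be sharp only for one or two memory probes [7].

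We give exact exponents for data-dependent trees when the class prototypes are random and the tests have bounded descriptions, in the sense of Section II. The central result is a sampling bound, proved by percolation on the tree, which holds at every depth. From it we derive three coding theorems with strong converses, for single-feature trees, general decision trees, and search trees. The constructions adapt the familiar method of quantizing and then scanning a list [4]–[8]. The new point is that, within this model, no choice of tests does better.

## II. The Channel Model for Tree Classifiers

Let $(X,Y)$ have distribution $P$ on finite alphabets $\mathcal X\times\mathcal Y$, with positive marginals and $I(X;Y)>0$. Let $W$ be the channel from $X$ to $Y$. Logarithms are to base 2, and $H_2$ is the binary entropy function.

Each class $c\in\{1,\dots,K\}$ has a prototype $\mathbf x_c\in\mathcal X^N$. The prototypes are drawn independently from $\mu=P_X^N$ and shown to the designer. The class $C$ is uniform, and the classifier observes $\mathbf Y\sim W^N(\cdot\mid\mathbf x_C)$. A sample from a fresh, unlisted class has distribution $\nu=P_Y^N$. We let $K\to\infty$ with

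$$\frac{N}{\log K}\to\alpha,\qquad \frac1{I(X;Y)}<\alpha\le\infty,\qquad N=K^{o(1)}. \tag{1}$$

Under (1), exhaustive comparison with the prototypes is reliable. The case $\alpha=\infty$ is the highly redundant feature set contemplated in [1]. The misclassification probability $P_e$ and the average depth are computed for the given prototypes, so they are random variables.

Our running example, the *binary symmetric case*, has uniform bits and crossover probability $0<\epsilon<1/2$. There we write $\rho=1-2\epsilon$.

A *test system* is a function $\phi(z,s,\mathbf y)\in\{0,1\}$, fixed for each $K$ before the prototypes are drawn. The designer chooses one shared string $z$ of $m_0$ bits, and a string $s$ of $m$ bits for each node. The test at that node is $\phi(z,s,\cdot)$. We call the system *admissible* if

$$m_0=o(K),\qquad m=K^{o(1)}. \tag{2}$$

No limit is placed on the computation performed by $\phi$. For instance, $z$ may describe a trained feature extractor, and $s$ a small network applied to its output.

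The *linear tests* $\sum_i w_i(y_i)\ge w_0$ form an admissible system, because only $2^{O(N^2)}$ of them are distinct. We allow the weight $-\infty$, which can be replaced by a large negative number.

Some restriction like (2) is unavoidable. A shared string of $O(K\log K)$ bits can store enough of every prototype to decode the class. The tests can then report the bits of the answer.

We consider three kinds of classifier.

1) A *single-feature tree* branches at each node on the value of one feature not yet read, as in [1]. Its size is its number of leaves, and its cost is its average depth.

2) A *decision tree* is a binary tree with a test at each internal node and a class at each leaf. Size and cost are defined in the same way.

3) A *search tree* is a rooted tree with a test at each node other than the root. A node may carry one class label. The root is always entered. When a node is entered, the tests of all its children are evaluated, and every child whose test is passed is entered. The result is correct if $C$ is met as a label and no other label is met. The size is the number of nodes. The cost is the average number of tests evaluated, under the distribution of $\mathbf Y$ or under $\nu$, whichever is larger.

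We say that a kind of classifier has *size exponent* $\sigma^*$ at cost exponent $\gamma$ if both of the following hold.

a) There are classifiers of this kind which, with probability tending to one, have size at most $K^{\sigma^*+o(1)}$, cost at most $K^{\gamma+o(1)}$, and $P_e=o(1)$. For kinds 2) and 3), they use only linear tests.

b) Fix $\sigma<\sigma^*$, any admissible test system, and any budgets $K^{\sigma+o(1)}$ for size and $K^{\gamma+o(1)}$ for cost. Then the least $P_e$ of all classifiers within the budgets tends to one in probability.

## III. A Bound on the Number of Classes a Tree Can Serve

For a node $v$ of a search tree, let $A_v\subseteq\mathcal Y^N$ be the set of samples which enter $v$. Let $v^-$ denote the parent of $v$. The average number of tests under $\nu$ is then $\sum_{v\ne\mathrm{root}}\nu(A_{v^-})$.

Fix a set $\mathcal T\subseteq\mathcal X^N\times\mathcal Y^N$, which will later be a typical set. For $A\subseteq\mathcal Y^N$, define

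$$p_{\mathbf x}(A)=W^N\big(\{\mathbf y\in A:(\mathbf x,\mathbf y)\in\mathcal T\}\mid\mathbf x\big),$$

$$\theta(A)=\min\Big\{\theta\ge0:\ \mu\{\mathbf x:p_{\mathbf x}(A)>\theta\}\le \frac mK\Big\}. \tag{3}$$

If $A$ were chosen without looking at the prototypes, at most $m$ classes on average would put mass greater than $\theta(A)$ in it. The function $\theta$ does not depend on the prototypes.

*Theorem 1:* Let $K\ge4$. Fix $\mathcal T$ and a test system with string lengths $m_0$ and $m\ge\log K$. With probability at least $1-1/K$ over the prototypes, every search tree with $n$ nodes satisfies

$$\Pr\{C\text{ is met},\ (\mathbf x_C,\mathbf Y)\in\mathcal T\}\le\frac{2m_0+42m}{K}+\frac{28\,m\log n}{K}\sum_{v\ne\mathrm{root}}\theta(A_{v^-}). \tag{4}$$

This holds for all $n$ simultaneously, and even if each node carries up to $m$ labels.

*Proof:* See Appendix I.

In words, a node is worth about $m$ classes, each to the extent $\theta$ that a class could reach its parent by chance. Depth does not appear in (4). This matters because the region of a deep node is described by all the strings on its path, and can therefore be fitted to many prototypes.

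The proof samples a small part of the structure and shows that it singles out too many prototypes, as in cell sampling [12]. Independent sampling would lose a factor at each step of a path. We sample a connected subtree instead, and use the second moment method for percolation on trees [13], [14].

## IV. Single-Feature Trees and the Gain Ratio

For large $K$, a given feature has information gain close to $I(X;Y)$ at the root, and outcome entropy close to $H(Y)$. Their quotient is the gain ratio of [2].

*Theorem 2:* Under (1), for every $\gamma\ge0$, single-feature trees have size exponent

$$\sigma_F=\frac{H(Y)}{I(X;Y)}. \tag{5}$$

*Proof:* See Appendix II.

As a numerical example, take the binary symmetric case with $\epsilon=0.1$. Then $\sigma_F=1/(1-H_2(0.1))\approx1.883$. The factor by which noise raises the lower bound on depth in [1] is thus also the exponent of the size. An unbalanced tree cannot avoid it.

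## V. Tree Design as an Information Bottleneck

From now on, $U$ ranges over finite random variables jointly distributed with $(X,Y)$, and $\beta$ ranges over finite numbers in $[0,\alpha]$.

*Theorem 3:* Under (1), for $0\le\gamma<1$, decision trees with admissible tests have size exponent

$$\sigma_T(\gamma)=\gamma+\inf\big\{\beta I(U;Y):\ U-Y-X\text{ is a Markov chain},\ \beta I(U;X)\ge1-\gamma\big\}. \tag{6}$$

*Proof:* See Appendix III for the converse and Appendix IV for the construction.

The infimum is a rescaling of the function studied by Witsenhausen and Wyner [15], now called the information bottleneck [16]. It is the rate-distortion function for describing $X$ from $Y$ under logarithmic loss. Theorem 3 therefore gives an exact counterpart of the rate-distortion interpretation in [1], in which the rate measures the logarithm of the size.

An optimal tree has two parts. The upper part ignores the prototypes and quantizes $\mathbf Y$ until about $K^\gamma$ classes remain plausible. The lower part checks these classes one at a time.

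*Corollary to Theorem 3:* If $\alpha=\infty$, then

$$\sigma_T(\gamma)=\gamma+\frac{1-\gamma}{s^*},\qquad s^*=\sup_{U-Y-X,\ I(U;Y)>0}\frac{I(U;X)}{I(U;Y)}. \tag{7}$$

In the binary symmetric case, $s^*=\rho^2$. In that case with $\alpha<\infty$,

$$\sigma_T(\gamma)=\gamma+\alpha\big(1-H_2(\delta)\big), \tag{8}$$

where $\delta\in[0,1/2]$ solves $\alpha\big(1-H_2(\epsilon+\rho\delta)\big)=1-\gamma$.

*Proof:* Equation (7) follows from (6) because $\beta$ is unrestricted. The quantity $s^*$ is the strong data processing constant, and its binary symmetric value is known [17].

For $\alpha<\infty$, we may take $\beta=\alpha$ by erasing $U$ with a suitable probability. By Mrs. Gerber's lemma [18], $H(Y\mid U)=H_2(\delta)$ implies $H(X\mid U)\ge H_2(\epsilon+\rho\delta)$. Equality holds when $U$ is $Y$ passed through a binary symmetric channel. This gives (8). ∎

For $\epsilon=0.1$ and $\gamma=0$, the exponent is about $1.67$ when $\alpha=3$, and $1.5625$ when $\alpha=\infty$. Linear tests therefore save a power of $K$ over single features. Other admissible tests give no further reduction of the exponent.

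## VI. Forests and Backtracking

A decision tree commits itself at every node. A search tree can keep several branches open. Examples are a forest whose leaves hold lists of candidate classes, and a fixed-radius search in a $k$-d tree or ball tree.

Let $\mathcal R$ be the closure of the set of real triples $(\tau,\sigma,\gamma)$ such that, for some $U$ and $\beta$,

$$\beta I(U;X)\ge\tau,\qquad \beta I(U;X,Y)\le\sigma,\qquad \beta I(U;X\mid Y)\le\gamma. \tag{9}$$

No Markov condition is imposed here.

*Theorem 4:* Under (1), for $\gamma\ge0$, search trees with admissible tests have size exponent

$$\sigma_S(\gamma)=\min\{\sigma:(1,\sigma,\gamma)\in\mathcal R\}. \tag{10}$$

The converse holds even if meeting $C$ among any number of other labels counts as correct. Moreover, $\sigma_S(0)=\sigma_T(0)$.

*Proof:* See Appendices III and IV.

*Corollary to Theorem 4:* In the binary symmetric case with $\alpha=\infty$, the exponent $\sigma_S(\gamma)$ is the least $\sigma\ge1$ such that

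$$\sqrt\gamma+\rho\sqrt{\sigma-1}\ \ge\ \sqrt{1-\rho^2}. \tag{11}$$

*Proof:* See Appendix III.

With $\rho=1-1/c$, inequality (11) is the trade-off of [7] for $c$-approximate near neighbor search in Hamming space. There the full curve was shown to be optimal for data-independent list-of-points structures. The corollary shows that it remains optimal for search trees of any height whose admissible tests are all fitted to the data.

## VII. Comparison with the Nearest Neighbor Classifier

Table I evaluates the three exponents. When the cost is $K^{o(1)}$, backtracking does not change the exponent. When the size is $K^{1+o(1)}$, the difference is large. A search tree then has cost about $K^{0.36}$, whereas a decision tree cannot attain any cost exponent below one.

**TABLE I. Size exponents in the binary symmetric case, $\epsilon=0.1$, $\alpha=\infty$**

| $\gamma$ | Single-feature tree | Decision tree | Search tree |
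|---|---|---|---|
| 0 | 1.883 | 1.563 | 1.563 |
| 0.10 | 1.883 | 1.506 | 1.126 |
| 0.25 | 1.883 | 1.422 | 1.016 |
| 0.36 | 1.883 | 1.360 | 1 |

These exponents also limit design from data. Suppose that the designer has a table of $M$ independent labeled samples. Call a binary tree *grown from the table* if every split sends at least one of the samples at that node each way.

*Corollary to Theorems 2 and 3:* Consider the binary symmetric case under (1) with $\alpha=\infty$. The following limits hold in probability.

a) The nearest neighbor rule has $P_e\to0$ with $M=\lceil K\log K\rceil$.

b) If $M\le K^\sigma$ with $\sigma<1/(1-H_2(\epsilon))$, every single-feature tree grown from the table has $P_e\to1$.

c) If $M\le K^\sigma$ with $\sigma<\gamma+(1-\gamma)/\rho^2$ and $0\le\gamma<1$, every decision tree grown from the table with admissible tests and average depth at most $K^{\gamma+o(1)}$ has $P_e\to1$.

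*Proof:* A tree grown from the table has at most $M$ leaves. The converses hold for all trees simultaneously, so b) and c) follow.

For a), the class $C$ occurs in the table with probability tending to one. The Hamming distance from $\mathbf Y$ to its first sample is binomial with mean $2\epsilon(1-\epsilon)N<N/2$. The distance to any sample of another class is binomial with mean $N/2$. By Hoeffding's inequality, the probability that some such sample is at least as close is at most $(M+1)2^{-\Omega(N)}\to0$. ∎

## VIII. Conclusion

For random prototypes, memoryless noise, and admissible tests, we have found the exact exponents relating the size and speed of tree classifiers. The gain ratio governs single-feature trees, the information bottleneck governs general decision trees, and the region (9) governs search trees. Each threshold separates $P_e\to0$ from $P_e\to1$.

We have not shown that a greedy top-down rule attains (6). The converses also do not cover decision graphs, in which paths merge, or beam search, in which one branch is abandoned because of what was found in another. These are natural subjects for further work.

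## Appendix I

*Proof of Theorem 1*

Say that a node $v$ *marks* class $c$ if $c$ is a label of $v$ or $p_{\mathbf x_c}(A_v)>\theta(A_v)$. A *rooted subtree* is a nonempty set of nodes closed under taking parents.

*Step 1: A small subtree marks few classes.* Fix a shared string, an ordered rooted tree with $r$ nodes, and its node strings. These determine the regions $A_v$. By (3), the number of classes $c$ with $p_{\mathbf x_c}(A_v)>\theta(A_v)$ for some $v$ is binomial with mean at most $mr$. By the exponential Markov inequality, it exceeds $m_0+6mr$ with probability at most

$$\exp\big((e-1)mr-m_0-6mr\big).$$

Since $m\ge2$, there are at most $2^{m_0}4^r2^{mr}\le e^{m_0+2mr}$ choices. The union over all choices and all $r$ has probability at most $\sum_{r\ge1}e^{-2mr}\le1/K$.

Outside this event, and counting the labels as well,

$$\text{every rooted subtree with } r\text{ nodes marks at most } m_0+7mr\text{ classes}. \tag{12}$$

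Fix prototypes for which (12) holds, and any search tree.

*Step 2: A random subtree.* Put $L=\log n$ and $\omega_{\mathrm{root}}=1$. For any other node $v$, round $\max\{L\theta(A_{v^-}),1/n\}$ up to a power of two, and let $\omega_v$ be the smaller of this number and 1.

Since $\theta$ is monotone under inclusion, $\omega$ is nonincreasing along each path. It takes at most $L$ values below 1. Also,

$$\sum_v\omega_v\le3+2L\sum_{v\ne\mathrm{root}}\theta(A_{v^-}). \tag{13}$$

Keep the edge into each $v$ independently with probability $\omega_v/\omega_{v^-}$. Let $R$ be the component of the root. Writing $v\wedge v'$ for the lowest common ancestor, we have

$$\Pr\{v\in R\}=\omega_v,\qquad \Pr\{v,v'\in R\}=\frac{\omega_v\omega_{v'}}{\omega_{v\wedge v'}}.$$

*Step 3: The subtree marks many classes.* Let $s_c$ be the $p_{\mathbf x_c}$-mass of the samples which meet the label $c$. The left side of (4) equals $K^{-1}\sum_cs_c$.

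Fix $c$ with $s_c>0$. Let $V_c$ consist of the nodes which mark $c$ and have no proper ancestor marking $c$. Every sample counted in $s_c$ enters a node of $V_c$. Assign it to one such node, and let $f_v$ be the mass assigned to $v$. Then $\sum_{v\in V_c}f_v=s_c$.

Suppose that $u$ lies on the path from the root to a node of $V_c$, and that $\omega_u<1$. Then $u^-$ does not mark $c$, so

$$\sum_{v\in V_c\text{ at or below }u}f_v\ \le\ p_{\mathbf x_c}(A_{u^-})\ \le\ \theta(A_{u^-})\ \le\ \frac{\omega_u}L. \tag{14}$$

Let $Z=\sum_{v\in V_c\cap R}f_v/\omega_v$. Then $EZ=s_c$ and

$$EZ^2=\sum_{v\in V_c}f_v\sum_{v'\in V_c}\frac{f_{v'}}{\omega_{v\wedge v'}}.$$

Fix $v$, and group the inner sum by the value of $\omega_{v\wedge v'}$. The value 1 contributes at most $s_c\le1$. For a value $\omega<1$, all the corresponding $v'$ lie at or below the highest node $u$ on the path to $v$ with $\omega_u=\omega$. By (14), they contribute at most $1/L$. There are at most $L$ such values, so $EZ^2\le2s_c$. Hence

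$$\Pr\{R\text{ marks }c\}\ge\Pr\{Z>0\}\ge\frac{(EZ)^2}{EZ^2}\ge\frac{s_c}2 .$$

Summing over $c$ and applying (12) to $R$ gives

$$\tfrac12\sum_cs_c\le m_0+7m\sum_v\omega_v .$$

Together with (13), this proves (4). ∎

We record one consequence of (3) for later use. If $\theta(A)>0$, then $B=\{\mathbf x:p_{\mathbf x}(A)\ge\theta(A)\}$ satisfies

$$\mu(B)>\frac mK,\qquad \theta(A)\,\mu(B)\le P^N\big(\mathcal T\cap(B\times A)\big). \tag{15}$$

## Appendix II

*Proof of Theorem 2*

Write $I=I(X;Y)$.

*Construction.* For small $\eta>0$, let $j_1=\lceil(1+\eta)\log K/I\rceil$, which is at most $N$ for large $K$. Read features $1,\dots,j_1$ in order. Stop early if the prefix read has $\nu$-probability below $2^{-j_1(H(Y)+\eta)}$. Label each leaf with a most likely class.

Each level has at most $2^{j_1(H(Y)+\eta)}$ internal nodes. There are therefore at most $j_1|\mathcal Y|2^{j_1(H(Y)+\eta)}$ leaves.

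Averaged over prototypes, an early stop has probability $o(1)$ by the law of large numbers. Maximum likelihood decoding from $j_1$ features has error $o(1)$ by Shannon's random coding theorem. Letting $\eta\to0$ slowly gives the exponent (5).

*Converse.* Let $\sigma<H(Y)/I$. View a tree with at most $K^{\sigma+o(1)}$ leaves as a search tree with tests "$y_i=b$". It has $n\le K^{\sigma+o(1)}$ nodes. Apply Theorem 1 with $\mathcal T$ the whole space, $m_0=0$, and $m=\lceil\log(KN|\mathcal Y|)\rceil$.

Put $\lambda=K^{1-\eta}$, and let $(\mathbf X',\mathbf Y')\sim P^N$ be independent of the tree. Applying (15) when $\theta(A)>\lambda\nu(A)$ shows that, in all cases,

$$\frac mK\theta(A)\le\frac{m\lambda}K\nu(A)+\Pr\{\mathbf Y'\in A,\ W^N(A\mid\mathbf X')>\lambda\nu(A)\}.$$

A node has at most $|\mathcal Y|$ children, and a sample enters at most $N+1$ nodes. Thus

$$\frac mK\sum_{v\ne\mathrm{root}}\theta(A_{v^-})\le|\mathcal Y|(N+1)\big(mK^{-\eta}+\Pr\{\mathcal E\}\big), \tag{16}$$

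where $\mathcal E$ is the event that $W^N(A_v\mid\mathbf X')>\lambda\nu(A_v)$ at some node entered by $\mathbf Y'$.

List the coordinate pairs of $(\mathbf X',\mathbf Y')$ in the order in which the tree reads them, followed by the unread pairs. This list is i.i.d. with distribution $P$. At the node of depth $j$ on the path:

- the logarithm of $W^N(A_v\mid\mathbf X')/\nu(A_v)$ is a sum of $j$ bounded i.i.d. terms of mean $I$;
- the quantity $-\log\nu(A_v)$ is a sum of $j$ bounded i.i.d. terms of mean $H(Y)$.

Let $j_0=\lfloor(1-2\eta)\log K/I\rfloor$, with $\eta$ so small that $(1-2\eta)H(Y)/I>\sigma+2\eta$. By Hoeffding's inequality, two statements hold except with probability $K^{-\Omega(1)}$. All sums of the first kind with $j\le j_0$ are at most $\log\lambda$. The sum of the second kind with $j=j_0$ is at least $(\sigma+\eta)\log K$.

When both hold, $\mathcal E$ requires the path to reach depth $j_0$, and hence to enter a node with $\nu(A_v)\le K^{-\sigma-\eta}$. Such nodes have total probability at most $nK^{-\sigma-\eta}\le K^{-\eta+o(1)}$.

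Thus (16) is at most $K^{-\Omega(1)}$, uniformly over trees, and (4) tends to zero. ∎

## Appendix III

*Converses for Theorems 3 and 4*

For $a\ge0$ and $0\le b\le1$, define

$$\Delta(a,b)=\sup_U\,\big[aI(U;X)+bI(U;Y)-I(U;X,Y)\big]\ \ge0 .$$

We use the convention $\infty\cdot0=0$.

*Lemma 1:* Let $\tau\le1$. Then $(\tau,\sigma,\gamma)\in\mathcal R$ if and only if

$$a\tau-(1-b)\sigma-b\gamma\le\alpha\Delta(a,b)\qquad\text{for all }a,b\in[0,1]. \tag{17}$$

*Proof:* We have

$$(1-b)I(U;X,Y)+bI(U;X\mid Y)=I(U;X,Y)-bI(U;Y).$$

So for every $a\ge0$, the supremum over $\mathcal R$ of the left side of (17) is $\alpha\Delta(a,b)$. This proves necessity.

The set $\mathcal R$ is closed, and it is convex by time sharing. A point outside it is therefore strictly separated from it by a functional $a\tau-\lambda_1\sigma-\lambda_2\gamma$. The coefficients are nonnegative, since $\mathcal R$ is preserved by decreasing $\tau$ or increasing $\sigma$ or $\gamma$.

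Because $\alpha H(X)>1$, the choice $U=X$ gives points of $\mathcal R$ with first coordinate above 1. Hence $\lambda_1+\lambda_2>0$, and we may normalize to $\lambda_1=1-b$ and $\lambda_2=b$. The inequality in (17) then fails for some $a\ge0$.

Suppose that $a>1$. The expression defining $\Delta(1,b)$ equals $bI(U;Y)-I(U;Y\mid X)$, which does not decrease when $U$ is replaced by $(U,X)$. Therefore

$$\Delta(a,b)\ge\Delta(1,b)+(a-1)H(X).$$

As $\alpha H(X)>\tau$, the inequality also fails at $a=1$. ∎

The next lemma is a standard Brascamp–Lieb type estimate (cf. [19], [20]). We include its proof.

*Lemma 2:* Let $a,b\in[0,1]$ and $\alpha\Delta(a,b)<\infty$. There are sets $\mathcal T$ with $P^N(\mathcal T)\to1$ such that, uniformly in $A$ and $B$,

$$P^N\big(\mathcal T\cap(B\times A)\big)\le K^{\alpha\Delta(a,b)+o(1)}\mu(B)^a\nu(A)^b. \tag{18}$$

*Proof:* For a distribution $q$ on the support of $P$, let

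$$\psi(q)=aD(q_X\|P_X)+bD(q_Y\|P_Y)-D(q\|P).$$

Its upper concave envelope $\hat\psi$ satisfies $\hat\psi(P)=\Delta(a,b)$. The envelope is upper semicontinuous, because the graph of $\psi$ has a compact convex hull.

Let $E=\mathcal T\cap(B\times A)$ have positive probability, and let $Q$ be $P^N$ conditioned on $E$. Then

$$D(Q\|P^N)=-\log P^N(E),\quad D(Q_{\mathbf X}\|\mu)\ge-\log\mu(B),\quad D(Q_{\mathbf Y}\|\nu)\ge-\log\nu(A).$$

Let $q_i$ be the conditional distribution under $Q$ of the $i$th pair given all earlier pairs. The chain rule and the convexity of divergence give

$$\log\frac{P^N(E)}{\mu(B)^a\nu(A)^b}\le\sum_{i=1}^NE_Q\,\psi(q_i)\le N\hat\psi(\bar q), \tag{19}$$

where $\bar q$ is the expected joint type under $Q$.

If $\alpha<\infty$, let $\mathcal T$ consist of the pairs whose joint type is within $N^{-1/3}$ of $P$. Then $\bar q$ is within the same distance of $P$, and (18) follows.

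If $\alpha=\infty$, then $\Delta(a,b)=0$. For any $q$ and small $t>0$, write $P=tq+(1-t)q_t$. Here $q_t$ is a distribution with $D(q_t\|P)=O(t^2)$. Thus $0=\hat\psi(P)\ge t\psi(q)-O(t^2)$, and so $\psi\le0$ everywhere. Now (19) gives (18) with $\mathcal T$ the whole space. ∎

*Lemma 3:* Let $0\le\kappa<1$ and $(1-\kappa,\sigma,\gamma)\notin\mathcal R$. Fix a test system with $m_0=o(K)$ and $\log K\le m\le K^{\kappa+o(1)}$. Consider search trees with at most $m$ labels per node, at most $K^{\sigma+o(1)}$ nodes, and at most $K^{\gamma+o(1)}$ tests on average under $\nu$. The largest probability with which such a tree meets $C$ tends to zero in probability.

*Proof:* Choose $a,b\in[0,1]$ violating (17), and take $\mathcal T$ from Lemma 2. By (15), (18), and $a\le1$,

$$\frac mK\,\theta(A)\le K^{\alpha\Delta(a,b)+o(1)}\Big(\frac mK\Big)^a\nu(A)^b .$$

By concavity, $\sum_v\nu(A_{v^-})^b\le n^{1-b}\big(\sum_v\nu(A_{v^-})\big)^b$. The last term of (4) is therefore at most

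$$K^{\alpha\Delta(a,b)-a(1-\kappa)+(1-b)\sigma+b\gamma+o(1)}\to0 .$$

The first term also tends to zero. Finally, $\Pr\{(\mathbf x_C,\mathbf Y)\notin\mathcal T\}$ does not depend on the tree, and its mean over the prototypes is $o(1)$. ∎

Taking $\kappa=0$, and padding the node strings if necessary, proves the converse of Theorem 4.

*Lemma 4:* If $0<\tau\le1$ and $(\tau,s,0)\in\mathcal R$, then

$$s\ge\inf\{\beta I(U;Y):\ U-Y-X,\ \beta I(U;X)\ge\tau\}.$$

*Proof:* Suppose first that $\alpha<\infty$. By Carathéodory's theorem, the triples $(I(U;X),I(U;Y),I(U;X,Y))$ form a compact set. Hence the closure in the definition of $\mathcal R$ adds nothing. Since $\tau>0$ forces $\beta>0$, we get $I(U;X\mid Y)=0$. This is the Markov condition, under which $I(U;X,Y)=I(U;Y)$.

Now let $\alpha=\infty$. We claim that for every $\delta>0$ there is a constant $M_\delta$ such that all distributions $q,q'$ on $\mathcal X$ satisfy

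$$D(q\|P_X)\le(1+\delta)D(q'\|P_X)+M_\delta D(q\|q'). \tag{20}$$

For $q'$ in a small fixed neighborhood of $P_X$, use the identity

$$D(q\|P_X)=D(q'\|P_X)+D(q\|q')+\sum_x\big(q(x)-q'(x)\big)\log\frac{q'(x)}{P_X(x)} .$$

The sum is $O(\|q-q'\|_1\|q'-P_X\|_1)$. Pinsker's inequality and the inequality of arithmetic and geometric means then give (20).

Outside this neighborhood, $D(q'\|P_X)$ is bounded away from zero. If $\|q-q'\|_1$ is small enough, (20) follows from the uniform continuity of $D(\cdot\|P_X)$. Otherwise $D(q\|q')$ is bounded away from zero while the left side is bounded. This proves the claim.

Given $U$, let $U'$ have the same joint distribution with $Y$ and satisfy $U'-Y-X$. Apply (20) to $q=P_{X\mid U=u}$ and $q'=P_{X\mid U'=u}$, and average over $u$. By data processing, the average of $D(q\|q')$ is at most $I(U;X\mid Y)$. Hence

$$I(U;X)\le(1+\delta)s^*I(U;X,Y)+M_\delta I(U;X\mid Y).$$

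Multiplying by $\beta$ and passing to the closure gives $\tau\le(1+\delta)s^*s$. Letting $\delta\to0$ yields $s\ge\tau/s^*$, which is the required infimum. ∎

With $\tau=1$, Lemma 4 gives $\sigma_S(0)\ge\sigma_T(0)$. The reverse inequality is immediate from (6) and (9).

*Converse of Theorem 3:* Let $\sigma<\sigma_T(\gamma)$. Since $\sigma_T(\gamma)\ge1$, we may assume $\sigma\ge\gamma$. By Lemma 4,

$$(1-\gamma,\ \sigma-\gamma,\ 0)\notin\mathcal R. \tag{21}$$

Choose an integer $D=K^{\gamma+o(1)}$ which is at least $\log K$ times the depth budget, and at least 2. Cut the decision tree at depth $D$. By Markov's inequality, this reduces its probability of success by at most $1/\log K$. Let $S$ be the number of leaves that remain.

We now rebalance the tree by the usual separator argument [21], [11]. Given a set $\Lambda$ of more than $D$ leaves, start at the root and repeatedly move to the child with more members of $\Lambda$ beneath it. Stop at the first node $v$ with at most $2|\Lambda|/3$ members at or beneath it. This node has more than $|\Lambda|/3$ of them. The test "$\mathbf y$ reaches $v$" splits $\Lambda$ into two parts, each containing at least one third of it.

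Start with the set of all leaves, and continue until every part has at most $D$ members. Label each final part with the classes of its members. The result is a search tree with the following properties.

- It meets $C$ whenever the cut tree is correct.
- It has at most $1+6S/D\le K^{\sigma-\gamma+o(1)}$ nodes.
- It evaluates $O(\log K)$ tests on every sample.
- Each node has at most $D$ labels.
- Each test is a conjunction of at most $D$ original test outcomes, or the complement of one.

The new tests form a fixed system with the same shared string and node strings of $K^{\gamma+o(1)}$ bits. Lemma 3 with $\kappa=\gamma$, together with (21), completes the proof. ∎

*Proof of the Corollary to Theorem 4:* We use the entropic form of the sharp two-point hypercontractive inequality [19], [22]. It states that, in the binary symmetric case and for $a,b\in[0,1]$,

$$\Delta(a,b)=0\quad\text{if and only if}\quad(1-a)(1-b)\ge\rho^2ab .$$

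For $b=1/(1+t)$ with $t>0$, the largest such $a$ is $t/(t+\rho^2)$. Condition (17) with $\tau=1$ becomes

$$(\sigma-1)t+\frac{\gamma\rho^2}t+(\sigma-1)\rho^2+\gamma\ \ge\ 1-\rho^2\qquad\text{for all }t>0 .$$

The cases $b=0,1$ follow by continuity. Letting $t\to\infty$ forces $\sigma\ge1$. The infimum of the left side is then $(\sqrt\gamma+\rho\sqrt{\sigma-1})^2$, which gives (11). ∎

## Appendix IV

*Constructions for Theorems 3 and 4*

Fix $U$, $\beta>0$, and $\eta>0$. Let $k=\lceil\sqrt{\log K}\rceil$ and $r=\lfloor\min\{N,\beta\log K\}/k\rfloor$. Then $rk=(\beta+o(1))\log K$. Divide the first $rk$ features into $r$ blocks of length $k$.

For blocks, write $i(u;x)=\log\big(P(u\mid x)/P(u)\big)$ under the product distribution. Define $i(u;y)$ and $i(u;x,y)$ in the same way.

Say that $u$ *matches* $x$ if $i(u;x)\ge k(I(U;X)-\eta)$. Under $P_{UXY}^k$, this fails with probability at most $2^{-c_0k}$ for some $c_0>0$. Put $\eta'=\min\{\eta,c_0/4\}$. Say that $u$ *accepts* $y$ if $i(u;y)\ge k(I(U;Y)-\eta')$. Acceptance is a linear test on $y$.

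By Markov's inequality, for each fixed $u$ and each fixed $y$ respectively,

$$P_X^k\{x:u\text{ matches }x\}\le2^{-k(I(U;X)-\eta)},\qquad P_U^k\{u:u\text{ accepts }y\}\le2^{-k(I(U;Y)-\eta)}. \tag{22}$$

For each block, draw $J=\lceil2^{k(I(U;X,Y)+2\eta)}\rceil=K^{o(1)}$ independent words from $P_U^k$. A *cell* is a choice of one word for each block. Its *list* consists of the classes whose prototypes are matched in every block. By (22), given the words, a list has expected length at most

$$K^{1-\beta I(U;X)+\beta\eta+o(1)}. \tag{23}$$

Fix $\xi>0$ with $1+\xi<\alpha I(X;Y)$. The *final test* for class $c$ is the linear test

$$\log\frac{W^N(\mathbf y\mid\mathbf x_c)}{\nu(\mathbf y)}\ge(1+\xi)\log K .$$

The true class passes with probability tending to one. By Markov's inequality, the probability that any other class passes is at most $K^{-\xi}$.

*Search trees.* Take the complete $J$-ary tree of height $r$, using the acceptance tests of block $j$ at level $j$. Its bottom nodes are the cells. Give each cell one labeled child for each class on its list, with the final test for that class.

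Call a block triple $(u,x,y)$ *good* if $u$ matches $x$, $u$ accepts $y$, and $i(u;x,y)\le k(I(U;X,Y)+\eta)$. Under $P_{UXY}^k$, it is good with probability $1-2^{-\Omega(k)}$. Outside a set of pairs $(x,y)$ of probability $2^{-\Omega(k)}$, it is therefore good with conditional probability at least $1/2$.

For such a pair, a change of measure shows that an independent word is good with probability at least $2^{-k(I(U;X,Y)+\eta)-1}$. All $J$ words fail with probability at most $\exp(-2^{k\eta-1})$. Since $r2^{-\Omega(k)}\to0$, the sample enters a cell listing $C$ with probability tending to one. The mean of $P_e$ thus tends to zero.

Put $\lambda=\max\{0,1-\beta I(U;X)\}$. By (23), the expected size is at most

$$K^{\beta I(U;X,Y)+\lambda+3\beta\eta+o(1)} .$$

By (22), any fixed sample enters on average at most $K^{\beta I(U;X\mid Y)+3\beta\eta+o(1)}$ nodes of the $J$-ary tree. Each costs $J$ tests or, at a cell, the length of its list. Prototypes other than $\mathbf x_C$ are independent of the sample and the words. Hence the expected number of tests, under either sample distribution, is at most

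$$K^{\beta I(U;X\mid Y)+\lambda+4\beta\eta+o(1)} .$$

*Decision trees.* Now let $U-Y-X$, so that $I(U;X,Y)=I(U;Y)$. Reduce $\beta$ if necessary so that $\beta I(U;X)=1-\gamma$.

In each block, try the $J$ words in order and select the first which accepts. If none accepts, stop at an arbitrary leaf. After $r$ blocks, apply the final tests of the selected cell's list in order, and output the first class which passes. If none passes, output an arbitrary class.

Outside a set of blocks $y$ of probability $2^{-\Omega(k)}$, the event $|i(u;y)-kI(U;Y)|\le k\eta'$ has probability at least $1/2$ under $P(\cdot\mid y)$. For these $y$, an independent word accepts with probability $\pi_y\ge2^{-k(I(U;Y)+\eta')-1}$. Some word therefore accepts, except with probability at most $\exp(-2^{k\eta-1})$.

The selected word equals a given accepting $u$ with probability at most

$$P(u)/\pi_y\le2^{2k\eta'+1}P(u\mid y).$$

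Given $y$, the selected word is independent of the prototype block. By the Markov condition, the probability that a block fails to yield a matching word is thus at most

$$2^{-\Omega(k)}+2^{2k\eta'+1-c_0k}=2^{-\Omega(k)} .$$

A union bound over the blocks shows that $C$ is on the selected list with probability tending to one. The mean of $P_e$ again tends to zero.

The number of leaves is at most $2J^r$ plus the total length of the lists. By (23), its mean is at most $K^{\gamma+\beta I(U;Y)+3\beta\eta+o(1)}$. The depth is at most $rJ$ plus the length of the selected list. The selected cell is independent of the prototypes other than $\mathbf x_C$, so the mean depth is at most $K^{\gamma+\beta\eta+o(1)}$.

In both constructions, Markov's inequality shows that, with probability tending to one, $P_e=o(1)$ and the size and cost are within a factor $\log K$ of these bounds. Let $\eta\to0$, and then let $(U,\beta)$ approach the optimum in (6) or (10). A diagonal choice as $K\to\infty$ completes both proofs. ∎
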